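\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\ud{\,\textnormal{d}}
\def\eps{\varepsilon}
\def\fie{\varphi}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\newcommand{\op}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\HS}{\textnormal{HS}}

\begin{document}
\title{Smoothed analysis of low-rank approximations to elliptic problems with arbitrary contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank needed to approximate Green's function of a diffusion operator on separated domains can grow like a power of the contrast. We prove that sparse random inclusions of all sizes remove this growth in every dimension $d\geq2$. Starting from an arbitrary symmetric, uniformly elliptic coefficient, fill each dyadic cube of side $s\leq1$, independently with probability $\delta s^\gamma$, with the largest conductivity in its neighborhood. For $0<\gamma<1$ and a fixed admissible pair of domains, the expected rank at relative accuracy $\eps$ in the energy norm is $O((|\log\eps|/\delta)^{(d-1)/(1-\gamma)})$, uniformly in the coefficient. The power of $\delta$ and the threshold $\gamma=1$ are optimal. For multilinear finite elements on a uniform grid with a cellwise constant diagonal coefficient, we show that such a perturbation of an arbitrarily small fixed fraction of the cells suffices: the inverse and the Cholesky factor of the perturbed matrix have hierarchical matrix approximations on the standard partition whose expected storage is almost linear and independent of the contrast.
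\end{abstract}

\section{Introduction}
The conductivity of a porous medium or a composite often varies by many orders of magnitude, and it does so on many length scales. A fast method for the operator
\[
\op{L}=-\textnormal{div}\,A(x)\nabla\quad\text{in }\Omega\subset\R^d
\]
should therefore be insensitive to the contrast $\kappa=\lambda_{\max}/\lambda_{\min}$ of the symmetric positive-definite coefficient $A$. Such robustness is known under geometric conditions on $A$ that imply \textit{weighted Poincar\'e inequalities}~\cite{PS}. \textit{Spectral coarse spaces}~\cite{GE,Geneo} need no such conditions, but their dimension depends on the coefficient. For stationary random media, \textit{quantitative homogenization} applies above a length scale that is polynomial in the contrast~\cite{AKL}.

\textit{Hierarchical matrices}~\cite{Ha,GH} take a different approach. They subdivide a matrix using only the geometry of the grid, and they replace the blocks that belong to separated domains by matrices of low rank. For the inverse of $\op{L}$ this amounts to a separable approximation
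\begin{equation}\label{eq:sep}
G(x,y)\approx G_k(x,y)=\sum_{i=1}^k u_i(x)v_i(y)
\end{equation}
of Green's function. Bebendorf and Hackbusch~\cite{BH} proved that $k\lesssim\kappa^{d/2}|\log\eps|^{d+1}$ terms give accuracy $\eps$. For finite element inverses and triangular factors see also \cite{FMP,BLU}. The underlying widths of spaces of local solutions were studied further in \cite{BL,Ma,Jin}. The best general estimate we know is that of Hauck, Ma and Peterseim~\cite{HMP}, which in the energy norm reads
\begin{equation}\label{eq:worst}
k\lesssim\left(\sqrt{\kappa}\,|\log\eps|\right)^{d-1}.
\end{equation}

Bebendorf~\cite{Be} pointed out that no growth with $\kappa$ is seen in computations, and he documented this for media with randomly placed, highly conducting balls. His explanation uses a coefficient-dependent flux norm.\footnote{In the arXiv version of \cite{Be}, the return to the $L^2$-norm uses a bound for the norm of a harmonic function by its norm on a subdomain. This bound fails for $\textnormal{Re}\,(x_1+\textnormal{i}x_2)^j$, $j\to\infty$, on concentric balls. We do not use it.} In the energy norm, however, the power of $\kappa$ in \eqref{eq:worst} is attained by a bundle of insulated wires; see Sect.~\ref{sec:lower}. An explanation in this norm must therefore show that coefficients of high rank are exceptional.

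We do this by a \textit{smoothed analysis} in the sense of Spielman and Teng~\cite{ST}, in which random inclusions like those in the experiments of \cite{Be} serve as the noise. An arbitrary background coefficient is chosen first. Then each dyadic cube of side $s\leq1$ is selected independently with probability $\delta s^\gamma$ and is filled with the largest conductivity that occurs next to it. This does not increase the contrast, and for $\gamma>0$ it affects an expected volume fraction $O(\delta)$. For $0<\gamma<1$ and an admissible pair of domains at distance $\rho\leq1$ we prove that
\begin{equation}\label{eq:intro}
\E\,k\lesssim\left(\frac{|\log\eps|}{\delta\rho^\gamma}\right)^{\frac{d-1}{1-\gamma}}.
\end{equation}
The constant does not depend on the background, and in particular not on its contrast, anisotropy or geometry. For fixed $\eps$, the powers of $\delta$ and $\rho$ are optimal. For $\gamma\geq1$ there are admissible pairs on which no such uniform bound holds. The upper bound is also proved for Poisson distributed balls whose conductivity is comparable to the maximal one.

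For multilinear elements on a uniform grid with $n$ nodes and a cellwise constant diagonal background, we take $\gamma=0$ and stop the inclusions at the mesh size. Then
\[
\E\,k\lesssim\left(\delta^{-1}|\log\eps|\right)^{d-1},
\]
which is \eqref{eq:worst} with $1/\delta$ in place of $\sqrt\kappa$. If the expected fraction of changed cells is to be at most $\nu$, the inverse and the Cholesky factor can be approximated to relative accuracy $\eps$ in the spectral norm with expected storage
\[
O\left(\nu^{1-d}\,n\,(\log n)^d\,\log^{d-1}(\eps^{-1}\log n)\right),
\]
on a partition that is not adapted to the coefficient.

These are statements about the perturbed operator, whose solutions need not be close to those of the background. They require the background to be independent of the inclusions, and they do not cover randomness on a single length scale. They concern the existence of approximations and not the cost of computing them. We do not claim that the power of $|\log\eps|$ in \eqref{eq:intro} is optimal.

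The proof uses Poincar\'e's inequality with a uniform constant only inside the inclusions. At the price of boundedly many dimensions each, these can be treated as absorbing traps. The Hilbert--Schmidt norm of the interaction between two domains is an integral over diffusion paths, and random traps intercept any given path with high probability, whatever medium produced it. The norm that is damped in this way is controlled by the smaller inclusions. The result is an inequality between scales from which the contrast drops out.

Several ingredients have a history. Averaging over obstacles along a fixed path is classical~\cite{Sz}, and so is the representation of traces by loops~\cite{LJ}. Iteration over nested domains goes back to \cite{BH}. Its refinement by determinants, which gives the exponent $d-1$, is an idea of Li and Wang~\cite{LW} that was applied to widths in \cite{Jin,HMP}.

Sect.~\ref{sec:hmat} fixes the matrix partition and the random model. The rank estimate is proved in Sect.~\ref{sec:traps} and is applied to Green's function and to finite element matrices in Sect.~\ref{sec:sep}. Sect.~\ref{sec:lower} contains the lower bounds.

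\section{Hierarchical matrices and random inclusions}\label{sec:hmat}
Throughout, $d\geq2$, and $A$ is a measurable symmetric matrix field on $\R^d$ with eigenvalues in a compact subset of $(0,\infty)$. We write
\[
a(u,v)=\int_{\R^d}\nabla v^TA\nabla u\ud x
\]
and treat two settings in parallel.

In the \emph{continuous setting}, $V=H_0^1(\Omega)$ for a bounded open set $\Omega$. Functions are extended by zero.

In the \emph{discrete setting}, $h=2^{-J}$, and $V$ is spanned by the multilinear nodal basis functions $\fie_i$ of an arbitrary finite set of nodes of $h\Z^d$. The coefficient is diagonal and constant on each grid cell $\tau$. Up to factors depending only on $d$, the form $a$ is then equivalent to the \emph{graph form}
\begin{equation}\label{eq:graph}
\bar a(u,u)=h^{d-2}\sum_\tau\sum_{j=1}^d A_{jj}(\tau)\sum_{xy}|u(x)-u(y)|^2,
\end{equation}
where the last sum runs over the edges of $\tau$ in direction $j$.

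\subsection{The matrix partition}\label{sec:part}
Let $I$ be the set of the $n$ nodes in $(0,1)^d$, where $h\leq1/4$. Recursive bisection of the cube produces a tree of clusters $t\subset I$. We number the nodes so that each cluster is an interval, and denote by $X_t$ the bounding box of the supports of the $\fie_i$, $i\in t$. A block $t\times t'$ is \emph{admissible} if
\[
\min\{\diam X_t,\diam X_{t'}\}\leq\eta\,\dist(X_t,X_{t'}).
\]
Subdividing $I\times I$ until the blocks are admissible or of bounded size gives a partition $\op{P}$. A hierarchical matrix stores each admissible block as a product of two factors, which takes $k(|t|+|t'|)$ numbers if the rank is $k$. The other blocks are stored entrywise. We need two standard facts~\cite{GH}: with $C=C(d,\eta)$,
\begin{equation}\label{eq:sparse}
\sum_{t\times t'\in\op{P}}(|t|+|t'|)\leq Cn\log n,\qquad
\norm{E}_2\leq C\log n\,\max_{b\in\op{P}}\norm{E_b}_2
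\end{equation}
for all $E\in\R^{I\times I}$.

\subsection{Random inclusions}\label{sec:model}
Let a deterministic \emph{background} coefficient $A_0$ be given. We consider closed dyadic cubes $Q$ of side $s\leq1$, in the discrete setting only those with $s\geq h$. By $\lambda Q$ we denote the concentric cube of side $\lambda s$. Each cube is assigned the \emph{local maximum}
\begin{equation}\label{eq:locmax}
\alpha_Q=\operatorname*{ess\,sup}_{x\in3Q}\lambda_{\max}(A_0(x)).
\end{equation}
For the upper bounds, any bounded deterministic family $(\alpha_Q)$ may be used instead, provided that
\begin{equation}\label{eq:mono}
A_0\leq\alpha_QI\ \text{ a.e.\ in }2Q,\qquad
\alpha_{Q'}\leq\alpha_Q\ \text{ for all smaller dyadic cubes }Q'\subset2Q.
\end{equation}
The family \eqref{eq:locmax} has this property because $3Q'\subset3Q$. A constant family $\alpha_Q=M$ has it whenever $A_0\leq MI$.

Let $0<\delta\leq1$ and $\gamma\geq0$. Each cube of side $s$ is \emph{selected} with probability $\delta s^\gamma$, independently of all others. The perturbed coefficient is
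\begin{equation}\label{eq:A}
A(x)=\begin{cases}\alpha_QI,&\text{if $Q$ is the largest selected cube containing }x,\\ A_0(x),&\text{if there is no such cube.}\end{cases}
\end{equation}
Almost every point is covered with probability at most $\delta/(1-2^{-\gamma})$ if $\gamma>0$, and at most $\delta\log_2(2/h)$ in the discrete setting. By conditioning, our upper bounds extend to random backgrounds that are independent of the selection. For a random variable $Z$ we write $\norm{Z}_{(p)}=(\E|Z|^p)^{1/p}$.

\section{Energy norms and random traps}\label{sec:traps}
We equip $V$ with the inner product $a$ and the norm $\norm{u}=a(u,u)^{1/2}$. For $E\subset\R^d$ let
\[
V_E=\{u\in V:\ u=0\text{ a.e.\ in }E\},
\]
let $\Pi_E$ be the orthogonal projection onto $V_E$, and put $P_E=I-\Pi_E$. Thus $P_Eu$ is the function of least energy that agrees with $u$ on $E$. The range of $P_E$ contains all solutions whose sources lie in $E$. The form is \emph{local} in the sense that
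\begin{equation}\label{eq:local}
\Pi_E\Pi_F=0\quad\text{if }E\cup F=\R^d.
\end{equation}

From now on $X$ is a compact convex set, $X_\rho=\{x:\dist(x,X)<\rho\}$, and $Y=\R^d\setminus X_\rho$. The interaction across the layer $X_\rho\setminus X$ is described by the singular values $1\geq\sigma_1\geq\sigma_2\geq\dots$ of $P_XP_Y$. We have to estimate
\[
k_\eps(X,\rho)=\#\{j:\sigma_j>\eps\}.
\]
This number is lower semicontinuous under a.e.\ convergence of uniformly elliptic coefficients, so that for \eqref{eq:A} it is a random variable. In the discrete setting the definitions and Lemmas \ref{lem:apriori}--\ref{lem:angle} apply to every local inner product, in particular to \eqref{eq:graph}.

We begin with a crude bound. Its dependence on $\kappa$ will not reach the final estimate.

\begin{lem}\label{lem:apriori}
The operator $P_XP_Y$ is compact. With $C=C(d)$ we have
\[
k_{1/2}(X,\rho)\leq C\kappa^{d/2}\left(1+\frac{\diam X}{\rho}\right)^{d-1}
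\]
in the continuous setting. In the discrete setting, the rank of $P_XP_Y$ is at most $C(1+\diam X/h)^{d-1}$.
\end{lem}
\begin{proof}
Let $u\in\ran P_Y$. In the continuous setting put $\chi=(1-\dist(\cdot,X)/\rho)_+$. Since $\chi^2u\in V_Y$, we have $a(u,\chi^2u)=0$, and hence
\[
\norm{P_Xu}^2\leq\norm{\chi u}^2=\int u^2\,\nabla\chi^TA\nabla\chi\ud x\leq\frac{\lambda_{\max}}{\rho^2}\int_{X_\rho\setminus X}u^2\ud x.
\]
Compactness follows from Rellich's theorem. If $u$ has mean zero on every cube of a grid of width $\rho/(C\sqrt\kappa)$ that meets the layer, then the right-hand side is at most $\norm{u}^2/4$ by Poincar\'e's inequality. As $X$ is convex, the number of these cubes obeys the asserted bound.

In the discrete setting suppose that $u$ vanishes on all cells meeting $\partial X$. Then $1_Xu\in V_Y$, and \eqref{eq:local} gives $\norm{1_Xu}^2=a(u,1_Xu)=0$. Thus $P_Xu=0$, and it remains to count the nodes of these cells.
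\end{proof}

\subsection{Layers and equivalent forms}
The next lemma is a form of the determinant argument of \cite{LW,Jin,HMP}. It involves only an average over the layers, which will allow us to take expectations.

\begin{lem}\label{lem:layers}
Let $N\in\N$, $N\ell\leq\rho$ and $0<\theta<1$. With $X^0=X$ and $X^i=\overline{X_{i\ell}}$ it holds that
\[
k_{\theta^{N/2}}(X,\rho)\leq\frac2N\sum_{i=0}^{N-1}k_\theta(X^i,\ell).
\]
\end{lem}
\begin{proof}
Let $Y^i=\R^d\setminus X_{(i+1)\ell}$. By \eqref{eq:local}, $P_{Y^{i-1}}P_{X^i}=P_{Y^{i-1}}+P_{X^i}-I$. Since $X\subset X^i$ and $Y^i\subset Y^{i-1}$, it follows that
\[
(P_XP_{Y^{i-1}})(P_{X^i}P_{Y^i})=P_XP_{Y^i}.
\]
Hence $P_XP_Y$ is the product of the $N$ contractions $P_{X^i}P_{Y^i}$ and of $P_Y$. Put $n_i=k_\theta(X^i,\ell)$. By Horn's inequality \cite{Si}, the product of the first $k$ singular values is submultiplicative, so that
\[
\sigma_k^k\leq\sigma_1\cdots\sigma_k\leq\prod_{i=0}^{N-1}\theta^{k-n_i}.
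\]
Therefore $\sigma_k\leq\theta^{N/2}$ for every positive integer $k\geq\frac2N\sum_in_i$.
\end{proof}

A bound for $k_\theta$ means that, up to finitely many dimensions, the splitting into $V_X$ and $V_Y$ is stable. This is the usual reasoning for Schwarz methods~\cite{TW}.

\begin{lem}\label{lem:angle}
Let $S=\Pi_X+\Pi_Y$ and $0<\theta<1$.
\begin{itemize}
\item[(i)] The spectral subspace of $S$ for $[0,1-\theta)$ has dimension $k_\theta(X,\rho)$.
\item[(ii)] If $a(Su,u)\geq(1-\theta^2)\norm{u}^2$ on a subspace of codimension $k$, then $k_\theta(X,\rho)\leq k$.
\item[(iii)] Let $\Lambda^{-1}a\leq a'\leq\Lambda a$, and let $k'$ be defined by the inner product $a'$. Then $k'_{\theta'}(X,\rho)\leq k_\theta(X,\rho)$, where $\theta'^2=1-(1-\theta)\Lambda^{-2}$.
\end{itemize}
\end{lem}
\begin{proof}
Define $J:\ran P_X\oplus\ran P_Y\to V$ by $J(v,w)=v+w$. Then $2I-S=JJ^*$, while $J^*J$ has identity blocks on the diagonal and $P_XP_Y$ and its adjoint off the diagonal. The spectrum of $JJ^*$ above $1$ thus consists of the numbers $1+\sigma_j$ with $\sigma_j>0$, which proves (i).

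For $u\in\ran P_Y$ we have $a(Su,u)=\norm{u}^2-\norm{P_Xu}^2$. Hence (ii) follows from the min-max principle.

If $u$ is orthogonal to the subspace in (i), then $u=v+w$ with $v=\Pi_XS^{-1}u$ and $w=\Pi_YS^{-1}u$, and
\[
\norm{v}^2+\norm{w}^2=a(S^{-1}u,u)\leq\frac{\norm{u}^2}{1-\theta}.
\]
In the norm of $a'$ the same bound holds with an additional factor $\Lambda^2$. From $a'(u,u)=a'(\Pi'_Xu,v)+a'(\Pi'_Yu,w)$ and the Cauchy--Schwarz inequality we get $a'(S'u,u)\geq(1-\theta)\Lambda^{-2}a'(u,u)$. Now (ii) gives (iii).
\end{proof}

\subsection{Inclusions as traps}
In this subsection and in Lemma~\ref{lem:key}, the inner product in the discrete setting is the graph form \eqref{eq:graph}. Its advantage is that it generates a Markov process.

Let $T$ be a finite union of closed dyadic cubes, or in the continuous setting of closed balls. The space $V_T$ is of the same kind as $V$. It equals $H_0^1(\Omega\setminus T)$, or it is spanned by the basis functions of the nodes outside $T$. We denote the projections formed within $V_T$ by $P_E^T=\Pi_T-\Pi_{E\cup T}$ and put
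\[
H(T)=\norm{P_X^TP_Y^T}_{\HS}^2,
\]
where $\norm{\cdot}_{\HS}$ is the Hilbert--Schmidt norm.

\begin{lem}\label{lem:trap}
Let the coefficient be deterministic, and in the discrete setting let $\rho>3\sqrt d\,h$. Let $T$ be random, and suppose that each fixed curve from $X_{\rho/3}$ to $\R^d\setminus X_{2\rho/3}$ avoids $T$ with probability at most $q>0$. Then
\[
\E\,H(T)^p\leq q\,H(\emptyset)^p\quad\text{for all }p\geq1.
\]
\end{lem}
\begin{proof}
For $\mu>0$ let $G_E^T$ be Green's function of $\op{L}+\mu1_E$ in the space $V_T$. By Lemma~\ref{lem:trace} (see Appendix), $H(T)$ is the increasing limit, as $\mu\to\infty$, of
\begin{equation}\label{eq:Hmu}
H_\mu(T)=\mu^2\int_X\int_YG_X^T(x,y)\,G_Y^T(x,y)\ud y\ud x.
\end{equation}
In the discrete setting, $\op{L}$ is here the matrix of \eqref{eq:graph}, integrals are sums, and $X$ and $Y$ stand for the nodes of the cells that meet these sets in positive measure.

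Let $(Z_t)$ be the process generated by $-\op{L}$ in $V$, with lifetime $\zeta$. It is a diffusion with continuous paths or a random walk along grid edges, and its law does not involve $T$. The Feynman--Kac formula for the process killed on $T$ (see \cite[Chaps.~4 and 6]{FOT}) states that for $f\geq0$
\[
\int G_E^T(x,y)f(y)\ud y=\mathbf{E}_x\int_0^\zeta e^{-\mu\int_0^t1_E(Z_r)\ud r}\,1_{\{Z_{[0,t]}\cap T=\emptyset\}}\,f(Z_t)\ud t.
\]
In particular $0\leq G_E^T\leq G_E^\emptyset$, so that $H(T)\leq H(\emptyset)$.

Now take $E=X$, $x\in X$ and $f=1_YG_Y^\emptyset(x,\cdot)$. Only paths from $X$ to $Y$ contribute, and each of them avoids $T$ with probability at most $q$. For the random walk we use here that a grid edge which meets $T$ has an endpoint in $T$. Fubini's theorem yields $\E\,H_\mu(T)\leq qH_\mu(\emptyset)$, and in the limit $\E\,H(T)\leq qH(\emptyset)$. The assertion follows from $H(T)^p\leq H(\emptyset)^{p-1}H(T)$.
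\end{proof}

Inclusions do not absorb, of course. The next lemma shows that they can be replaced by traps after boundedly many linear conditions have been imposed for each of them. A truncation takes care of adjacent inclusions of much higher conductivity and of the Dirichlet boundary.

\begin{lem}\label{lem:incl}
There are $C_0,C_1\geq2$, depending only on $d$, with the following property. Let $A$ be given by \eqref{eq:A} for any selection. Let $T$ be the union of $n_T$ selected cubes $Q$ of the same side $s$ with $3Q\cap X=\emptyset$. In the discrete setting assume that $s\geq C_0h$. Then
\begin{equation}\label{eq:incl}
\norm{u}^2\leq C_1\left(\norm{\Pi_Xu}^2+\norm{\Pi_Tu}^2\right)
\end{equation}
for all $u$ in a subspace of $V$ of codimension at most $3^dn_T$.
\end{lem}
\begin{proof}
For each of the cubes $Q$, we require that $u$ have mean zero on the $3^d$ dyadic cubes of side $s$ in $3Q$. We will construct
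\begin{equation}\label{eq:v}
v\in V_X\quad\text{with}\quad u-v\in V_T,\quad\norm{v}\leq C\norm{u}.
\end{equation}
Then \eqref{eq:incl} follows from $\norm{u}^2=a(\Pi_Xu,v)+a(\Pi_Tu,u-v)$.

Consider the continuous setting and one of the cubes $Q$. Call a dyadic cube of side $s$ \emph{filled} if it is contained in a selected cube. On such a cube $A$ is a constant multiple of the identity. Let $Q_1,\dots,Q_r=Q$ be the filled cubes in $3Q$ whose conductivity is at least that of $Q$, ordered so that their conductivities satisfy $\beta_1\geq\dots\geq\beta_r$. Since $2Q$ is a union of dyadic cubes of side $s/2$, condition \eqref{eq:mono} shows that $\beta_r\geq\alpha_Q$ and
\begin{equation}\label{eq:rest}
A\leq\beta_rI\quad\text{a.e.\ in }2Q\setminus(Q_1\cup\dots\cup Q_r).
\end{equation}
As $r\leq3^d$, there are cut-off functions $0\leq\chi_i\leq1$ that equal $1$ on $Q$, vanish outside $2Q$, satisfy $|\nabla\chi_i|\leq C/s$, and have the property that
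\begin{equation}\label{eq:nested}
\chi_j=1\text{ within distance $cs$ of }\supp\chi_i\quad\text{whenever }j<i.
\end{equation}
Extend $u|_{Q_i}$ by repeated even reflection to a function $u_i$ on $\R^d$, and set $\psi_i=\chi_i|u_i|$. Poincar\'e's inequality on $Q_i$ gives
\begin{equation}\label{eq:psi}
\beta_i\int|\nabla\psi_i|^2\ud x\leq C\int_{Q_i}\nabla u^TA\nabla u\ud x.
\end{equation}
Let $\Psi$ be the sum of the $\psi_i$ over all $i$ and all cubes $Q$, and define
\[
v=\max\{-\Psi,\min\{u,\Psi\}\}.
\]
Then $v\in H^1(\R^d)$ and $|v|\leq|u|$, so that $v\in V$. It vanishes on $X$, and it equals $u$ on $T$, where $\Psi\geq|u|$.

Almost everywhere in $\{|u|\leq\Psi\}$ we have $\nabla v=\nabla u$, and elsewhere $\nabla v=\pm\nabla\Psi$. Let $x\in\supp\chi_i$ be a point with $|u(x)|>\Psi(x)$. It cannot lie in $Q_j$ with $j<i$, since \eqref{eq:nested} would give $\psi_j(x)=|u(x)|$. Together with \eqref{eq:rest} this shows that $A\leq\beta_iI$ at almost all such points. The cubes $3Q$ have bounded overlap, and so \eqref{eq:psi} implies
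\[
\norm{v}^2\leq\norm{u}^2+C\sum_Q\sum_i\beta_i\int|\nabla\psi_i|^2\ud x\leq C\norm{u}^2.
\]

In the discrete setting we use the same formulas at the nodes, and \eqref{eq:psi} holds for the interpolant of $\psi_i$. Choose $C_0$ so that $cs\geq\sqrt d\,h$. Along each edge,
\[
|v(x)-v(y)|\leq|u(x)-u(y)|+|\Psi(x)-\Psi(y)|.
\]
Let $\tau$ be a cell on which $v$ differs from $u$, and let $\chi_i\neq0$ at one of its nodes. Then $\tau\subset2Q$, and by \eqref{eq:nested} it is not contained in any $Q_j$ with $j<i$. Thus $A\leq\beta_iI$ on $\tau$, and \eqref{eq:v} follows as before.
\end{proof}

\subsection{Rank estimates without the contrast}
Let $0\leq\gamma<1$. A path travels a distance of order at most $s^{1-\gamma}/\delta$ on average before it meets a selected cube of side $s$. We therefore consider layers of thickness
\[
\ell(s)=\frac{mp\,s^{1-\gamma}}{\delta},
\]
where $p\geq1$ is the order of the moment to be estimated and $m$ is a large constant. Define $\theta\in(1/2,1)$ by $\theta^2=1-1/(3C_1)$.

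\begin{lem}\label{lem:key}
There are $m\geq1$ and $C$, depending only on $d$ and $\gamma$, such that the coefficient \eqref{eq:A} satisfies
\[
\norm{k_\theta(X,\ell(s))}_{(p)}\leq Cp\left(\frac{\diam X_{\ell(s)}}{s}\right)^{d-1}
\]
for all $p\geq1$, all dyadic numbers $s\leq1$ and all compact convex sets $X$.
\end{lem}
\begin{proof}
Fix $V$, $A_0$, $(\alpha_Q)$ and $p$, and let $m\geq12\sqrt d$. The constants $c$ and $C$ below do not depend on any of these. Let
\[
\Gamma(s)=\sup\left(\frac{s}{\diam X_{\ell(s)}}\right)^{d-1}\norm{k_\theta(X,\ell(s))}_{(p)},\qquad\Gamma=\sup_s\Gamma(s).
\]
The first supremum is taken over all $X$ and over all \emph{deterministic} selections of the cubes of side greater than $s$. The cubes of side at most $s$ remain random.

All these coefficients have a common bound on their contrast, and $\ell(s)\geq s$. Hence Lemma~\ref{lem:apriori} shows that $\Gamma<\infty$. In the discrete setting it also shows that $\Gamma(s)\leq C$ for $s<C_0h$, so we need not consider these scales. We will prove that
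\begin{equation}\label{eq:absorb}
\Gamma\leq Cmp+Ce^{-cm}\,\Gamma,
\end{equation}
which gives the assertion if $m$ is sufficiently large.

Fix $s$, $X$ and a selection of the larger cubes. Put $\ell=\ell(s)$, $R=\diam X_\ell$ and $Y=\R^d\setminus X_\ell$. Let $\op{C}$ be the family of dyadic cubes of side $s$ that meet the set $\{\ell/3\leq\dist(\cdot,X)\leq2\ell/3\}$. For these cubes, $3Q\subset X_\ell\setminus X$. Let $T$ be the union of the $n_T$ selected cubes of $\op{C}$.

\emph{Step 1: reduction to traps.}
At most $4H(T)$ singular values of $P_X^TP_Y^T$ exceed $1/2$. Lemma~\ref{lem:angle}(i), applied in $V_T$, yields a subspace of $V_T$ of dimension at most $4H(T)$ such that every $u\in V$ orthogonal to it satisfies
\[
\tfrac12\norm{\Pi_Tu}^2\leq\norm{\Pi_{X\cup T}u}^2+\norm{\Pi_{Y\cup T}u}^2\leq\norm{\Pi_Xu}^2+\norm{\Pi_Yu}^2.
\]
If $u$ also belongs to the subspace of Lemma~\ref{lem:incl}, then $\norm{u}^2\leq3C_1(\norm{\Pi_Xu}^2+\norm{\Pi_Yu}^2)$. By Lemma~\ref{lem:angle}(ii),
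\begin{equation}\label{eq:step1}
k_\theta(X,\ell)\leq3^dn_T+4H(T).
\end{equation}
Since $|\op{C}|\leq C\ell R^{d-1}s^{-d}$, the binomial variable $n_T$ satisfies
\begin{equation}\label{eq:count}
\norm{n_T}_{(p)}\leq C(\E\,n_T+p)\leq Cmp\,(R/s)^{d-1}.
\end{equation}

\emph{Step 2: damping.}
Let $A'$ be the coefficient obtained by declaring all cubes of $\op{C}$ unselected, and mark the quantities belonging to $A'$ with a prime. The coefficient $A'$ is independent of $T$. It agrees with $A$ outside $T$, so both define the same inner product on $V_T$, and $H(T)=H'(T)$.

A curve from $X_{\ell/3}$ to $\R^d\setminus X_{2\ell/3}$ meets at least $\ell/(3\sqrt d\,s)$ cubes of $\op{C}$. It therefore avoids $T$ with probability at most
\[
\exp\left(-\frac{\delta s^\gamma\ell}{3\sqrt d\,s}\right)=e^{-cmp}.
\]
Applying Lemma~\ref{lem:trap} conditionally on $A'$, we obtain
\begin{equation}\label{eq:step2}
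\norm{H(T)}_{(p)}\leq e^{-cm}\norm{H'(\emptyset)}_{(p)}.
\end{equation}

\emph{Step 3: the smaller inclusions.}
For $j\geq1$ let
\[
s_j=2^{-j}s,\qquad N_j=\lfloor2^{j(1-\gamma)}\rfloor,\qquad\eps_j=\theta^{N_j/2},
\]
and let $\eps_0=1$. Since $N_j\ell(s_j)\leq\ell$, our layer contains $N_j$ consecutive layers of thickness $\ell(s_j)$. In $A'$ the cubes of side at most $s_j$ have their original distribution. Conditionally on all larger cubes, the definition of $\Gamma(s_j)$ therefore applies to each of the thin layers. Lemma~\ref{lem:layers} and Minkowski's inequality give
\[
\norm{k'_{\eps_j}(X,\ell)}_{(p)}\leq2\Gamma\,(R/s_j)^{d-1}.
\]
Grouping the singular values according to the intervals $(\eps_j,\eps_{j-1}]$, we find that $H'(\emptyset)\leq\sum_{j\geq1}\eps_{j-1}^2k'_{\eps_j}(X,\ell)$. Hence
\begin{equation}\label{eq:step3}
\norm{H'(\emptyset)}_{(p)}\leq2\Gamma\,(R/s)^{d-1}\sum_{j\geq1}2^{j(d-1)}\eps_{j-1}^2\leq C\,\Gamma\,(R/s)^{d-1}.
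\end{equation}
The series converges because $\gamma<1$. Estimates \eqref{eq:step1}--\eqref{eq:step3} prove \eqref{eq:absorb}.
\end{proof}

We can now prove the main estimate. It holds in both settings, and it tolerates a further change of the coefficient by a bounded factor.

\begin{thm}\label{thm:main}
Let $d\geq2$, $0\leq\gamma<1$ and $0<\delta\leq1$, and let $A$ be given by \eqref{eq:A} for an arbitrary background. Let $k_\eps$ be defined by $A$, or by any random symmetric coefficient $\tilde A$ with $\Lambda^{-1}A\leq\tilde A\leq\Lambda A$. If $X$ is compact and convex, $0<\rho\leq1$ and $\diam X\leq\eta\rho$, then
\begin{equation}\label{eq:main}
\norm{k_\eps(X,\rho)}_{(p)}\leq Cp\left(\frac{p\,|\log\eps|}{\delta\rho^\gamma}\right)^{\frac{d-1}{1-\gamma}}
\end{equation}
for all $0<\eps\leq1/2$ and $p\geq1$. The constant $C$ depends only on $d$, $\gamma$, $\eta$ and $\Lambda$.
\end{thm}
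\begin{proof}
The inner product is equivalent to the one used in Lemma~\ref{lem:key}. By Lemma~\ref{lem:angle}(iii), that lemma remains true with some $\theta'=\theta'(d,\Lambda)<1$ in place of $\theta$. Let $N=\lceil2\log\eps/\log\theta'\rceil$, and let $s$ be the largest dyadic number with $N\ell(s)\leq\rho$. Then $s\leq1$ and
\[
s^{1-\gamma}\geq\frac{c\,\delta\rho}{p\,|\log\eps|}.
\]
Lemmas~\ref{lem:layers} and \ref{lem:key} give $\norm{k_\eps(X,\rho)}_{(p)}\leq Cp\,((\eta+2)\rho/s)^{d-1}$, which is \eqref{eq:main}.
\end{proof}

\begin{rem}
The proof involves only layers contained in $X_\rho$, and the suprema defining $\Gamma$ may be restricted to these. The structure of $A$ is used only inside them. Hence, in the continuous setting, \eqref{eq:main} holds with the same constant if the coefficient is multiplied by any number $\omega>0$ outside $X_\rho$.
\end{rem}

If all inclusions have the same conductivity, then the dyadic structure is not needed.

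\begin{thm}\label{thm:balls}
In the continuous setting let $0<\gamma<1$, $0<\delta\leq1$ and $A_0\leq MI$. Let the centers $x\in\R^d$ and radii $r\in(0,1]$ of a family of balls form a Poisson process of intensity $\delta r^{\gamma-d-1}\ud x\ud r$. Put $A=MI$ on the union of the balls and $A=A_0$ elsewhere. Then the assertion of Theorem~\ref{thm:main} holds for $A$.
\end{thm}
\begin{proof}
In the proof of Lemma~\ref{lem:key}, the balls with radii in $(s/2,s]$ take the place of the selected cubes of side $s$. Only the definitions of $T$ and $A'$ and the proof of \eqref{eq:incl} have to be changed.

Let $\op{C}$ consist of the cubes of a grid of width $s/(2\sqrt d)$ that meet the middle third of the layer. A ball of the present scale covers the cube containing its center. Call the ball \emph{single} if this cube belongs to $\op{C}$ and contains no other center of this scale. Let $A'$ be the coefficient without the single balls. Let $T$ consist of the single balls and of the largest ball of this scale from each cube of $\op{C}$ with two or more centers.

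Then $A=A'$ outside $T$. Conditionally on all balls that are not single, $A'$ is deterministic, and the cubes of $\op{C}$ independently contribute a ball to $T$ with probability at least $c\delta s^\gamma$. This gives \eqref{eq:step2}. The number $n_T$ of balls in $T$ is the number of occupied cubes and satisfies \eqref{eq:count}.

To prove \eqref{eq:incl}, let $u$ have mean zero on each ball $B$ of $T$. Let $\psi_B$ be the modulus of an extension of $u|_B$ that vanishes outside $2B$ and satisfies $\int|\nabla\psi_B|^2\leq C\int_B|\nabla u|^2$. The balls $2B$ have bounded overlap, $A\leq MI$ everywhere, and $A=MI$ on $T$. Hence the truncation of $u$ by $\Psi=\sum_B\psi_B$ satisfies \eqref{eq:v}.
\end{proof}

The theorem also covers balls with independent conductivities uniformly distributed in $[0,M]$, if the background is scalar and the largest value is taken at each point. The balls with values below $M/2$ form an independent process and can be counted as background. For the others we use $\Lambda=2$.

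\section{Separable approximation of Green's function and of matrices}\label{sec:sep}
We first translate Theorem~\ref{thm:main} into an expansion \eqref{eq:sep} and into a bound for Kolmogorov widths. For $f\in L^2(\Omega)$ let $\norm{f}_*=\norm{\op{L}^{-1}f}$, and let $\norm{u}_{A,E}^2=\int_E\nabla u^TA\nabla u\ud x$.

\begin{thm}\label{thm:green}
In the continuous setting let $0<\gamma<1$, and let $A$ be given by \eqref{eq:A} or as in Theorem~\ref{thm:balls}. Let $D_1,D_2\subset\Omega$ be open, let $D_2$ be convex, and assume that
\[
\dist(D_1,D_2)\geq\rho,\qquad\diam D_2\leq\eta\rho
\]
for some $0<\rho\leq1$. For $0<\eps\leq1/2$ there is a random $k$ with
\[
\E\,k\leq C(d,\gamma,\eta)\left(\frac{|\log\eps|}{\delta\rho^\gamma}\right)^{\frac{d-1}{1-\gamma}}
\]
for which the following statements hold.
\begin{itemize}
\item[(i)] There is an expansion \eqref{eq:sep} such that for all $f\in L^2(D_1)$ and $g\in L^2(D_2)$
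\[
\left|\int_{D_1}\int_{D_2}(G-G_k)(x,y)f(x)g(y)\ud y\ud x\right|\leq\eps\,\norm{f}_*\norm{g}_*.
\]
In particular, the operator with kernel $G-G_k$ maps $L^2(D_2)$ to $L^2(D_1)$ with norm at most $\eps\norm{\op{L}^{-1}}_{L^2\to L^2}$.
\item[(ii)] Let $\hat D_2=\{y\in\Omega:\dist(y,D_2)<\rho\}$. The set of all $u\in H_0^1(\Omega)$ with $\op{L}u=0$ in $\hat D_2$ and $\norm{u}_{A,\hat D_2}\leq1$ has Kolmogorov $k$-width at most $\eps$ with respect to $\norm{\cdot}_{A,D_2}$.
\end{itemize}
\end{thm}
\begin{proof}
Let $X=\overline{D_2}$. Since $\op{L}^{-1}f\in\ran P_Y$ and $\op{L}^{-1}g\in\ran P_X$, we have
\[
\iint G(x,y)f(x)g(y)\ud y\ud x=a(P_XP_Y\op{L}^{-1}f,\op{L}^{-1}g).
\]
Truncate the singular value decomposition of $P_XP_Y$ after $k_\eps(X,\rho)$ terms. As $a(\op{L}^{-1}f,w)=\int fw\ud x$ for $w\in V$, the truncated expression has a kernel of the form \eqref{eq:sep}. This proves (i).

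By the min-max principle, the least $k$ for which (ii) holds is the maximal dimension of a space $U$ of solutions in $\hat D_2$ whose nonzero elements satisfy $\norm{u}_{A,D_2}>\eps\norm{u}_{A,\hat D_2}$. Let $U\subset H_0^1(\Omega)$ be a finite-dimensional space of this kind. Multiply the coefficient by $\omega$ outside $X_\rho$, and denote the resulting rank by $k_\eps^\omega$. For every $\omega$ we have $U\subset\ran P_Y$ and $\norm{P_Xu}\geq\norm{u}_{A,D_2}$, while $\norm{u}\to\norm{u}_{A,\hat D_2}$ as $\omega\to0$. Hence $\dim U\leq k_\eps^\omega$ for all small $\omega$. The remark after Theorem~\ref{thm:main} and Fatou's lemma give the bound on the expectation. Finally we take the larger of the two values of $k$.
\end{proof}

Statement (ii) applies to $G(x,\cdot)$ for $x\notin\overline{\hat D_2}$, after cutting off the singularity. It also bounds the dimension of the optimal local spaces of the generalized finite element method~\cite{BL}.

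Since Theorem~\ref{thm:main} holds in the discrete setting, the matrices can be treated directly, and no discretization error appears. In the next theorem the same approximations are accurate under every diagonal scaling, so the error bound is not caused by a few large entries dominating the norm.

\begin{thm}\label{thm:matrix}
Consider the grid and the partition $\op{P}$ of Sect.~\ref{sec:part}. Let $A_0$ be an arbitrary positive-definite, diagonal, cellwise constant background. Let $0<\nu\leq1$, and let $A$ be given by \eqref{eq:A} with $\gamma=0$ and $\delta=\nu/\log_2(2/h)$, so that the expected fraction of changed cells is at most $\nu$. Let $K=LL^T$ be the Cholesky factorization of the stiffness matrix of $A$.

For $0<\eps\leq1/2$ there are hierarchical matrices $B$ and $\tilde L$ on $\op{P}$, the latter lower triangular, such that
\[
\norm{D(K^{-1}-B)D}_2\leq\eps\norm{DK^{-1}D}_2,\qquad\norm{D(L-\tilde L)}_2\leq\eps\norm{DL}_2
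\]
for all diagonal matrices $D$. The expected rank of each admissible block is at most
\[
\bar k=C\left(\frac{\log n}{\nu}\,\log\frac{\log n}{\eps}\right)^{d-1},
\]
and the expected storage is at most $C\bar k\,n\log n$. With probability at least $1-1/n$, all these ranks are at most $C\bar k\,(\log n)^d$. The constant $C$ depends only on $d$ and $\eta$.
\end{thm}
\begin{proof}
Let $\eps'=\eps/(C\log n)$ with the constant from \eqref{eq:sparse}. Blocks that are not admissible are kept exactly. For an admissible block $t\times t'$, let $X$ be the one of $X_t$ and $X_{t'}$ with the smaller diameter, and let $\rho=\min\{1,\dist(X_t,X_{t'})\}$. Then $\diam X\leq\max\{\eta,\sqrt d\}\rho$. By Theorem~\ref{thm:main}, the operator $P_{X_t}P_{X_{t'}}$ can be approximated up to $\eps'$ with a rank $k$ satisfying
\begin{equation}\label{eq:moment}
\norm{k}_{(p)}\leq p^d\,\bar k.
\end{equation}
This is true for every deterministic set of nodes defining $V$.

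For the inverse we use all nodes of $I$. Let $x$ and $y$ be vectors supported in $t$ and $t'$. The finite element functions with coefficient vectors $K^{-1}x$ and $K^{-1}y$ belong to $\ran P_{X_t}$ and $\ran P_{X_{t'}}$, and their inner product is $x^TK^{-1}y$. We thus obtain a block of $B$ of rank at most $k$ with
\[
|x^T(K^{-1}-B)y|\leq\eps'\,(x^TK^{-1}x)^{1/2}(y^TK^{-1}y)^{1/2}.
\]
Replacing $x$ and $y$ by $Dx$ and $Dy$ shows that this block of $D(K^{-1}-B)D$ has norm at most $\eps'\norm{DK^{-1}D}_2$.

For the factor we may assume that $t$ comes after $t'$. Let $V$ be spanned by the basis functions up to the last index of $t'$. For $y$ supported in $t'$, the function $v_y$ with coefficient vector $L^{-T}y$ belongs to $V$ and has norm $|y|$. Since $KL^{-T}y=Ly$ vanishes at all indices before $t'$, we have $v_y\in\ran P_{X_{t'}}$. For $x$ supported in $t$, let $w_x$ be the $a$-orthogonal projection of $\sum_ix_i\fie_i$ onto $V$. Then $w_x\in\ran P_{X_t}$, $\norm{w_x}\leq|L^Tx|$, and $a(w_x,v_y)=x^TLy$. This gives a block of $\tilde L$ of rank at most $k$ with
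\[
|x^T(L-\tilde L)y|\leq\eps'\,|L^Tx|\,|y|.
\]
Hence this block of $D(L-\tilde L)$ has norm at most $\eps'\norm{DL}_2$.

The error and storage estimates now follow from \eqref{eq:sparse} and from \eqref{eq:moment} with $p=1$. For $p=4\log n$, Markov's inequality shows that a given rank exceeds $e\,p^d\bar k$ with probability at most $n^{-4}$. The two matrices have at most $2n^2$ blocks.
\end{proof}

Since $\norm{I-KB}_2\leq\eps\,\textnormal{cond}_2(K)$, the choice $\eps=1/(2\,\textnormal{cond}_2(K))$ makes $B$ a preconditioner. The contrast enters the rank only through this choice of accuracy, and only logarithmically.

\section{Lower bounds}\label{sec:lower}
Insulated wires carry independent signals until an inclusion joins them. Counting the wires that escape, as in random covering problems, shows that the restriction $\gamma<1$ and the powers of $\delta$ and $\rho$ in Theorem~\ref{thm:main} cannot be improved.

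\begin{thm}\label{thm:lower}
Let $\alpha_Q$ be the local maximum \eqref{eq:locmax}, and let $0<\delta\leq1/2$ and $0<\eps<1$. Let $X$ be a dyadic cube of side $\rho\leq1$. Assume that $X_{3\rho}\subset\Omega$, or in the discrete setting that $V$ contains the basis functions of all nodes in $X_{3\rho}$. Let $k^*$ be the supremum of $\E\,k_\eps(X,\rho)$ over all scalar backgrounds with two values. With positive constants $c$ and $C$ depending only on $d$ and $\gamma$, the following holds.
\begin{itemize}
\item[(i)] In the continuous setting with $0<\gamma<1$, we have $k^*\geq c\,(\delta\rho^\gamma)^{-(d-1)/(1-\gamma)}$.
\item[(ii)] In the continuous setting, $k^*=\infty$ if $\gamma>1$, and also if $\gamma=1$ and $\delta\rho\leq c$.
\item[(iii)] In the discrete setting with $\gamma=0$, $\delta\log_2(2/h)\leq1$ and $\delta\rho\geq Ch$, we have $k^*\geq c\,\delta^{1-d}$.
\end{itemize}
\end{thm}
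\begin{proof}
Choose coordinates with $X=[0,\rho]^d$, and let $w\leq\rho/(32d)$ be dyadic, with $w\geq h$ in the discrete setting. The \emph{wires} are the boxes
\[
[0,2\rho+w]\times\left(z+[0,w]^{d-1}\right),\qquad z\in10w\Z^{d-1}\cap[0,\rho-w]^{d-1}.
\]
There are at least $c(\rho/w)^{d-1}$ of them. Let $A_0=I$ on the wires and $A_0=\lambda I$ elsewhere, where $0<\lambda<1$. Then also $A=I$ on the wires.

The \emph{tube} of a wire is its $4w$-neighborhood in the maximum norm. The tubes are disjoint and lie in $X_{3\rho}$. Call a wire \emph{intact} if no selected cube of side greater than $w$ meets its tube. A tube meets at most $C(1+\rho/s)$ cubes of side $s>w$. Hence the number $N$ of intact wires satisfies
\begin{equation}\label{eq:intact}
\E\,N\geq c\left(\frac\rho w\right)^{d-1}\exp\Big(-C\delta\sum_{w<s\leq1}s^\gamma(1+\rho/s)\Big),
\end{equation}
where the sum runs over dyadic $s$.

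A cube of side at most $w$ with $\alpha_Q=1$ lies within distance $2w$ of a wire. Therefore $A=\lambda I$ at distances between $2w$ and $4w$ from an intact wire. For the $i$-th intact wire we thus find $\phi_i\in V$, supported in its tube and equal to $1$ on the wire, with $\norm{\phi_i}^2\leq C\lambda\rho w^{d-3}$.

Let $f_i(v)$ and $g_i(v)$ be the means of $v$ over the first and the last cube of side $w$ in this wire. These cubes lie in $X$ and $Y$, respectively. For $\xi\in\R^N$ let $u\in\ran P_X$ and $u'\in\ran P_Y$ be the Riesz representatives of $\sum_i\xi_if_i$ and $\sum_i\xi_ig_i$. Integration along the wires gives the first of the estimates
\[
\norm{u-u'}^2\leq C\rho w^{1-d}|\xi|^2,\qquad\norm{u}^2\geq\frac{|\xi|^2}{C\lambda\rho w^{d-3}},
\]
and testing with $\sum_i\xi_i\phi_i$ gives the second. It follows that
\[
\norm{u-P_Yu}^2\leq C\lambda(\rho/w)^2\norm{u}^2
\]
on an $N$-dimensional subspace of $\ran P_X$. With $\lambda=c(1-\eps^2)(w/\rho)^2$ we obtain $k_\eps(X,\rho)\geq N$.

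It remains to choose $w$ in \eqref{eq:intact}. In cases (i) and (iii), take the largest dyadic $w\leq(\delta\rho)^{1/(1-\gamma)}/(32d)$. The exponent is then bounded. For $\gamma>1$ it is bounded uniformly in $w$, and we let $w\to0$. For $\gamma=1$ the exponential factor is at least $c\,w^{C\delta\rho}$, and we let $w\to0$ provided that $C\delta\rho<d-1$.
\end{proof}

Without inclusions all wires are intact, and the choice of $\lambda$ above gives $k_{1/2}\geq c\kappa^{(d-1)/2}$. Thus the backgrounds that attain the power of the contrast in \eqref{eq:worst} also attain the power of $\delta$ in the smoothed bound.

\section*{Appendix}
We prove the trace formula used in Lemma~\ref{lem:trap}, with the conventions made there for the discrete setting.

\begin{lem}\label{lem:trace}
For every $T$, the quantity $H_\mu(T)$ in \eqref{eq:Hmu} increases to $\norm{P_X^TP_Y^T}_{\HS}^2$ as $\mu\to\infty$.
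\end{lem}
\begin{proof}
We work in $V_T$ and omit the superscript $T$. For $E\in\{X,Y\}$ define $B_E$ by $a(B_Eu,v)=\int_Euv\ud x$. This operator is compact, self-adjoint and nonnegative, and its null space consists of the functions vanishing on $E$. With $R_E=(\op{L}+\mu1_E)^{-1}$, the operators
\[
P_{E,\mu}=\mu B_E(I+\mu B_E)^{-1}=\mu R_E1_E
\]
therefore increase strongly to $P_E$. For nonnegative operators $F$ and $F'$, the norm $\norm{F^{1/2}F'^{1/2}}_{\HS}$ is increasing in each argument and lower semicontinuous under bounded strong convergence. Hence $\norm{P_{X,\mu}^{1/2}P_{Y,\mu}^{1/2}}_{\HS}^2$ increases to $\norm{P_XP_Y}_{\HS}^2$.

The former number is the sum of the eigenvalues of $P_{Y,\mu}^{1/2}P_{X,\mu}P_{Y,\mu}^{1/2}$. A cyclic permutation of factors preserves the nonzero eigenvalues and their algebraic multiplicities. So these are also the nonzero eigenvalues of
\[
\mu^2(1_YR_X1_X)(1_XR_Y1_Y)\quad\text{on }L^2(Y).
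\]
Both factors are Hilbert--Schmidt operators. In the continuous setting this is because $\Omega$ is bounded and Green's function is bounded away from the diagonal, by the heat kernel estimates of \cite{Ar}. By Lidskii's theorem \cite{Si}, the sum of the eigenvalues is the trace of the product, and this trace is the integral \eqref{eq:Hmu}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AKL} S.~Armstrong, T.~Kuusi, and A.~Loher. Homogenization at a polynomial scale in high contrast. arXiv:2609.27647, 2026.
\bibitem{Ar} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694, 1968.
\bibitem{BL} I.~Babu\v{s}ka and R.~Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9:373--406, 2011.
\bibitem{BLU} M.~Bebendorf. Why finite element discretizations can be factored by triangular hierarchical matrices. \emph{SIAM J. Numer. Anal.}, 45:1472--1494, 2007.
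\bibitem{Be} M.~Bebendorf. Low-rank approximation of elliptic boundary value problems with high-contrast coefficients. arXiv:1410.3717, 2014.
\bibitem{BH} M.~Bebendorf and W.~Hackbusch. Existence of $\mathcal{H}$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. \emph{Numer. Math.}, 95:1--28, 2003.
\bibitem{FMP} M.~Faustmann, J.~M. Melenk, and D.~Praetorius. $\mathcal{H}$-matrix approximability of the inverses of FEM matrices. \emph{Numer. Math.}, 131:615--642, 2015.
\bibitem{FOT} M.~Fukushima, Y.~Oshima, and M.~Takeda. \emph{Dirichlet Forms and Symmetric Markov Processes}. De Gruyter, second edition, 2011.
\bibitem{GE} J.~Galvis and Y.~Efendiev. Domain decomposition preconditioners for multiscale flows in high-contrast media. \emph{Multiscale Model. Simul.}, 8:1461--1483, 2010.
\bibitem{GH} L.~Grasedyck and W.~Hackbusch. Construction and arithmetics of $\mathcal{H}$-matrices. \emph{Computing}, 70:295--334, 2003.
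\bibitem{Ha} W.~Hackbusch. A sparse matrix arithmetic based on $\mathcal{H}$-matrices. Part~I. \emph{Computing}, 62:89--108, 1999.
\bibitem{HMP} M.~Hauck, C.~Ma, and D.~Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.
\bibitem{Jin} K.~Jin. Local approximation widths for elliptic equations with measurable coefficients. Manuscript, 2026; as cited in \cite{HMP}.
\bibitem{LJ} Y.~Le~Jan. \emph{Markov Paths, Loops and Fields}. Lecture Notes in Mathematics 2026. Springer, 2011.
\bibitem{LW} P.~Li and J.~Wang. Counting dimensions of $L$-harmonic functions. \emph{Ann. of Math.}, 152:645--658, 2000.
\bibitem{Ma} C.~Ma. A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. \emph{Found. Comput. Math.}, 26:1699--1758, 2026.
\bibitem{PS} C.~Pechstein and R.~Scheichl. Weighted Poincar\'e inequalities. \emph{IMA J. Numer. Anal.}, 33:652--686, 2013.
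\bibitem{Si} B.~Simon. \emph{Trace Ideals and Their Applications}. American Mathematical Society, second edition, 2005.
\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51:385--463, 2004.
\bibitem{Geneo} N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and R.~Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. \emph{Numer. Math.}, 126:741--770, 2014.
\bibitem{Sz} A.-S. Sznitman. \emph{Brownian Motion, Obstacles and Random Media}. Springer, 1998.
\bibitem{TW} A.~Toselli and O.~Widlund. \emph{Domain Decomposition Methods: Algorithms and Theory}. Springer, 2005.
\end{thebibliography}

\end{document}
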